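# A Short Proof of the Weighted Projection Theorem for Bounded Variable Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams, El-Bakry, and Tapia gave a condition under which a weighted projection of an infeasible interior-point iterate respects both the lower and the upper bounds of a linear program. We give a short, self-contained proof with the same threshold. As in their analysis, the residuals must decrease at least as fast as the complementarity gap, up to a constant factor. No centrality, rank, or partition identification hypothesis is needed. One constant in the threshold depends on an optimal solution, which the original statement leaves unspecified. We specify a choice, and show by example that the statement is false if the choice is arbitrary.

**Key words.** bounded variables, finite termination, infeasible interior-point algorithms, linear programming, weighted projection

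**AMS subject classifications.** 90C05, 90C51, 65K05

## 1. Introduction.

A finite termination procedure tries to turn an interior-point iterate into an exact solution. It sets to zero the variables that vanish on the optimal face, and then corrects the others to restore the equality constraints. The correction must not push any variable across a bound.

Williams, El-Bakry, and Tapia [10] measure the correction of each variable relative to its distance from the nearer bound. Their main result [10, Theorem 4.1] says that the smallest such correction respects all bounds when these distances exceed an explicit multiple of the complementarity gap.

We prove this theorem in two steps. One identity, applied on the line through the initial and current iterates, bounds the residual to be corrected. A comparison with the unweighted projection then bounds the correction. We keep the assumption (3) on the residuals made in [10], and we choose the constant $\tau$ as in (5) below. Section 5 shows that some restriction on this choice is unavoidable.

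**1.1. Background.** Let $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$, and $c,u\in\mathbf R^n$. The primal and dual problems are

$$
\begin{array}{lll}
\text{minimize } c^Tx & \text{subject to} & Ax=b,\quad x+s=u,\quad x,s\ge0,\\
\text{maximize } b^Ty-u^Tw & \text{subject to} & A^Ty+z-w=c,\quad z,w\ge0 .
\end{array}
\tag{1}
$$

For $v=(x,y,z,s,w)$, write $\tilde x=(x,s)$ and $\tilde z=(z,w)$. The residual of $v$ is the affine function

$$
r(v)=(b-Ax,\;\; u-x-s,\;\; c-A^Ty-z+w).
$$

We assume that the solution set

$$
\mathcal S=\{v:\ r(v)=0,\ \ \tilde x,\tilde z\ge0,\ \ \tilde x^T\tilde z=0\}
$$

is nonempty. It is the product of the optimal primal and dual faces.

**1.2. Algorithmic Framework.** The algorithm of [10] is an infeasible form of the method of Kojima, Mizuno, and Yoshise [4]. For an iterate $v^k$, put $r^k=r(v^k)$, $g_k=(\tilde x^k)^T\tilde z^k$, and $\mu^k=g_k/(2n)$.

ALGORITHM 1. *Start from $v^0$ with $\tilde x^0,\tilde z^0>0$, and repeat for $k=0,1,\ldots$*

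1. *Pick $\sigma^k\in(0,1)$ and find $\Delta v$ such that*
$$
r(v^k+\Delta v)=0,\qquad \tilde z^k_i\Delta\tilde x_i+\tilde x^k_i\Delta\tilde z_i=\sigma^k\mu^k-\tilde x^k_i\tilde z^k_i\quad(1\le i\le 2n). \tag{2}
$$
2. *Pick $\eta^k\in(0,1)$ and put $\alpha^k=\min(1,\eta^k\hat\alpha^k)$, where $\hat\alpha^k$ is the longest step along $\Delta v$ that keeps $\tilde x,\tilde z\ge0$.*
3. *Put $v^{k+1}=v^k+\alpha^k\Delta v$.*

Our proof uses only that $\tilde x^k,\tilde z^k>0$ and that $r^{k+1}=(1-\alpha^k)r^k$ with $0<\alpha^k\le1$.

As in [10], the iterates are assumed to obey the Feasibility Priority Principle (see Zhang [14]): for a fixed $\beta\ge1$,

$$
\|r^k\|\le\beta\,\|r^0\|\,g_k/g_0 . \tag{3}
$$

This is the first inequality of [10, (8)]. It defines the constant $\beta$ in the theorem and is used in the original proof.

**1.3. Notation.** Let $\mathcal B$ be the set of indices $j$ such that $x_j>0$ in some solution, and let $\mathcal N$ be its complement in $\{1,\ldots,n\}$. The partition $\tilde{\mathcal B},\tilde{\mathcal N}$ of $\{1,\ldots,2n\}$ is defined in the same way from $\tilde x$. We take $\mathcal B\ne\emptyset$, since otherwise there is nothing to project. Index sets used as subscripts select components or columns.

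Norms are Euclidean, and $A_{\mathcal B}^+$ is the Moore–Penrose inverse of $A_{\mathcal B}$. Under the full row rank assumption of [10], it equals $A_{\mathcal B}^T(A_{\mathcal B}A_{\mathcal B}^T)^{-1}$.

Section 2 reviews earlier work. Section 3 defines the constants and bounds the residual, and Section 4 completes the proof. Section 5, which the proof does not use, examines the choice of $\tau$. Section 6 closes the paper.

## 2. Historical Overview.

Following the stopping tests of Gay [2], Ye [12] and Mehrotra and Ye [6] showed how to pass from an iterate to a point of the optimal face. Ye [13] studied weighted projections, and Potra [7] treated infeasible starting points. The two-sided projection model is credited in [10] to the thesis of Williams [9], which we know only through that report. An elementary account of rounding is given by Mehlhorn and Saxena [5, Section 5]. It applies to feasible iterates and uses centrality to bound the vanishing variables.

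The proof in [10] rests on a residual estimate, Lemma 3.3 there, which is quoted from [9]. That lemma appeals to a partition identification theorem, which in turn appeals to Lemma 4.1 and Proposition 5.2 of [7]. The weighted projection is then written in closed form and factored through an orthogonal projector. Finally, two cases are considered, according to which bound is nearer.

The proof below needs neither the identification theorem nor the central path neighborhood behind it. It also avoids the closed form, the projector, and the cases. Its tools are classical:

- Estimate (7) is of the kind proved by Potra [7]. It rests on the usual orthogonality argument for infeasible methods; see Wright [11, Chapter 6].
- Bounding a projection by testing it against one feasible point is a standard device.
- The ellipsoid in Section 4.1 is a two-sided form of Dikin's [1]. See Vanderbei [8] for affine scaling with upper bounds.

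Our contribution is the reduction of the theorem to these few steps, together with the example in Section 5.

## 3. Technical Results.

The threshold involves two constants, written $\tilde\xi^*$ and $\tilde\tau$ in [10]. The first is

$$
\xi=\min\Big\{\min_{j\in\tilde{\mathcal B}}\ \sup_{v\in\mathcal S}\tilde x_j,\ \ \min_{j\in\tilde{\mathcal N}}\ \sup_{v\in\mathcal S}\tilde z_j\Big\}.
$$

It is finite because the primal feasible set is bounded. It is positive by the Goldman–Tucker theorem [3], which states that some solution has $\tilde x+\tilde z>0$. The second constant is given in terms of a solution $v^*\in\mathcal S$:

$$
\tau(v^*)=\beta\left[\frac{2-\alpha^0}{\alpha^0}+\frac{(\tilde x^0)^T\tilde z^*+(\tilde z^0)^T\tilde x^*}{g_0}\right]. \tag{4}
$$

Since $\mathcal S$ is a polyhedron, the definition of $\xi$ provides, for each $j\in\mathcal N$, a solution $v^{(j)}$ with $z^{(j)}_j\ge\xi$. We call a number $\tau>0$ *admissible* if, for some such choice of solutions,

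$$
\tau\ge\tau(v^{(j)})\qquad\text{for all } j\in\mathcal N. \tag{5}
$$

In particular, $\tau(v^*)$ is admissible when $v^*$ is the $v^{(j)}$ that makes (4) largest. This choice does not depend on $k$. Put

$$
\rho_k=\left(\frac{\beta\|r^0\|}{g_0}+\frac{\sqrt{2n}\,\tau\,\|A_{\mathcal N}\|}{\xi}\right)g_k . \tag{6}
$$

Since $g_0=2n\mu^0$, the number $\|A_{\mathcal B}^+\|\rho_k$ is exactly the threshold in [10, Theorem 4.1].

LEMMA 3.1. *If an iterate $v^k$ of Algorithm 1 satisfies (3) and $\tau$ is admissible, then $\|b-A_{\mathcal B}x^k_{\mathcal B}\|\le\rho_k$.*

*Proof.* Fix $v^*\in\mathcal S$ and consider the linear function $\ell(v)=\tilde x^T\tilde z^*+\tilde z^T\tilde x^*$. If $r(v)=0$, then $s-s^*=-(x-x^*)$, so

$$
\tilde x^T\tilde z-\ell(v)=(\tilde x-\tilde x^*)^T(\tilde z-\tilde z^*)=-(x-x^*)^TA^T(y-y^*)=0 .
$$

This identity needs no sign condition on $v$.

Let $k\ge1$. Put $\theta=\prod_{i<k}(1-\alpha^i)$ if $r^0\neq0$, and $\theta=0$ otherwise. Then $r^k=\theta r^0$ and $0\le\theta\le1-\alpha^0$, and (3) gives $\theta g_0\le\beta g_k$. The point $(v^k-\theta v^0)/(1-\theta)$ has zero residual. At this point the identity gives

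$$
\ell(v^k)-\theta\,\ell(v^0)=\frac{(\tilde x^k-\theta\tilde x^0)^T(\tilde z^k-\theta\tilde z^0)}{1-\theta}
\le\frac{g_k+\theta^2g_0}{\alpha^0}\le\beta\,\frac{2-\alpha^0}{\alpha^0}\,g_k ,
$$

where the first inequality drops two nonpositive cross terms. Since $\theta\,\ell(v^0)\le\beta g_k\,\ell(v^0)/g_0$, we obtain

$$
\ell(v^k)\le\tau(v^*)\,g_k . \tag{7}
$$

For $k=0$, inequality (7) is immediate from (4).

Taking $v^*=v^{(j)}$ gives $\xi x_j^k\le\ell(v^k)\le\tau g_k$ for each $j\in\mathcal N$. Hence $\|x^k_{\mathcal N}\|\le\sqrt{|\mathcal N|}\,\tau g_k/\xi$. The lemma now follows from (3) and the equation $b-A_{\mathcal B}x^k_{\mathcal B}=(b-Ax^k)+A_{\mathcal N}x^k_{\mathcal N}$. □

## 4. Mathematical Models and Solution Techniques.

Both procedures considered here use the diagonal matrix $D$ with entries

$$
d_j=\min(x^k_j,\ u_j-x^k_j),\qquad j\in\mathcal B .
$$

Write $\delta=\min_{j\in\mathcal B}d_j$. Each procedure computes a vector $x_{\mathcal B}$ and sets $s_{\mathcal B}=u_{\mathcal B}-x_{\mathcal B}$.

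**4.1. Modified Weighted Projection.** The following is Theorem 4.1 of [10], with the choice of $\tau$ made explicit.

THEOREM 4.1. *Let $v^k$ be an iterate of Algorithm 1 satisfying (3), and let $\tau$ be admissible. If $\delta>\|A_{\mathcal B}^+\|\,\rho_k$, then the solution $x_{\mathcal B}$ of*

$$
\begin{array}{ll}
\text{minimize} & \tfrac12\|D^{-1}(x_{\mathcal B}-x^k_{\mathcal B})\|^2\\
\text{subject to} & A_{\mathcal B}x_{\mathcal B}=b
\end{array}
\tag{8}
$$

*satisfies $0<x_{\mathcal B}<u_{\mathcal B}$ and $0<s_{\mathcal B}<u_{\mathcal B}$.*

*Proof.* Let $h=A_{\mathcal B}^+(b-A_{\mathcal B}x^k_{\mathcal B})$. Every optimal $x$ vanishes on $\mathcal N$, so $b$ lies in the range of $A_{\mathcal B}$, and $x^k_{\mathcal B}+h$ is feasible for (8). By Lemma 3.1, $\|h\|<\delta$. The minimizer does at least as well as this point, so

$$
\|D^{-1}(x_{\mathcal B}-x^k_{\mathcal B})\|\le\|D^{-1}h\|\le\|h\|/\delta<1 .
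$$

Thus $|x_j-x^k_j|<\min(x^k_j,\ u_j-x^k_j)$ for every $j\in\mathcal B$, which gives $0<x_j<u_j$ and hence $0<s_j<u_j$. □

The statement in [10] also assumes that $A_{\mathcal B}$ has full row rank and that $\tilde{\mathcal B}^k=\{j:\tilde x_j^k>\tilde z_j^k\}$ equals $\tilde{\mathcal B}$. Neither assumption was used. The proof also allows $\sqrt{2n}$ to be replaced by $\sqrt{|\mathcal N|}$ in (6).

**4.2. Scaled Mehrotra–Ye.** The same lemma gives the primal assertion of [10, Theorem 4.3], where Gaussian elimination replaces projection. Let $\bar A$ be a nonsingular submatrix of $A_{\mathcal B}$ of order $\operatorname{rank}A_{\mathcal B}$, with row set $I$ and column set $J$. The columns indexed by $J$ form a basis of the range of $A_{\mathcal B}$. So, for nonsingular $D$, the system

$$
(A_{\mathcal B}D)\,p=b-A_{\mathcal B}x^k_{\mathcal B}
$$

has exactly one solution $p$ that vanishes outside $J$.

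THEOREM 4.2. *Let $v^k$ be an iterate of Algorithm 1 satisfying (3), and let $\tau$ be admissible. If $\delta>\|\bar A^{-1}\|\,\rho_k$, then $x_{\mathcal B}=x^k_{\mathcal B}+Dp$ satisfies $0<x_{\mathcal B}<u_{\mathcal B}$ and $0<s_{\mathcal B}<u_{\mathcal B}$.*

*Proof.* By Lemma 3.1, $\|Dp\|=\|\bar A^{-1}(b-A_{\mathcal B}x^k_{\mathcal B})_I\|<\delta$. Again $|x_j-x_j^k|<d_j$ for every $j\in\mathcal B$. □

## 5. The Choice of the Constant.

In [10, Theorem 3.2], formula (4) is introduced without saying which solution $v^*$ is meant. Theorem 4.1 covers the reading "a suitable solution", and also the reading in which $\tau$ bounds (4) over all of $\mathcal S$. We now consider the reading "an arbitrary solution".

**5.1. Cases Where Any Solution Works.** In each of the following cases, $\tau(v^*)$ is admissible for every $v^*\in\mathcal S$, so Theorem 4.1 covers this reading too.

1. *The dual solution is unique.* Take $v^{(j)}=v^*$ for all $j$. This case occurs whenever $A_{\mathcal B}$ has full row rank and no variable equals its upper bound in all solutions. Indeed, every dual solution then has $w=0$ and $A_{\mathcal B}^Ty=c_{\mathcal B}$.

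2. *The starting point satisfies $Ax^0=b$ and $x^0+s^0=u$.* Then $(\tilde x^0)^T\tilde z^*=c^Tx^0-(b^Ty^*-u^Tw^*)$ is the same for all dual solutions. Give each $v^{(j)}$ the primal part of $v^*$.

**5.2. A Counterexample.** In general this reading is false, even if $v^*$ is the limit of the iterates.

PROPOSITION 5.1. *There are a problem (1), with $A_{\mathcal B}$ of full row rank, and a run of Algorithm 1 with the following properties. The iterates satisfy (3) with $\beta=1$, satisfy $\tilde x^k_i\tilde z^k_i\ge\mu^k/5$ for all $i$, and converge to a strictly complementary solution $v^*$. With $\tau=\tau(v^*)$ and $k$ large, we have $\tilde{\mathcal B}^k=\tilde{\mathcal B}$ and $\delta>\|A_{\mathcal B}^+\|\rho_k$, but the solution of (8) violates an upper bound.*

*Proof.* Consider the problem

$$
\text{minimize } x_3\quad\text{subject to}\quad 100(x_1+x_2+x_3)=200,\quad 0\le x_1,x_2,x_3\le1 .
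$$

Its only solution is $x=(1,1,0)$. The dual solutions are $y=\lambda/100$, $z=(0,0,1-\lambda)$, $w=(\lambda,\lambda,0)$ with $0\le\lambda\le1$. Hence $\mathcal B=\{1,2\}$, $\xi=1$, $\|A_{\mathcal N}\|=100$, and $\|A_{\mathcal B}^+\|=1/(100\sqrt2)$.

Let $\varepsilon=1/100$, and define $v(t)$ by $y=(1-\varepsilon)/100$ and

$$
\begin{aligned}
x&=(1-t,\ 1-2t,\ 3t), & z&=\varepsilon\,(t,\ t/2,\ 1-t/3),\\
s&=(\varepsilon t,\ \varepsilon t,\ 1-t), & w&=(1-\varepsilon-t,\ 1-\varepsilon-t,\ \varepsilon t).
\end{aligned}
$$

The point $v^*=v(0)$ is a strictly complementary solution. For $0<t\le1/4$ we have $\tilde x,\tilde z>0$ and

$$
\tilde x_i\tilde z_i=\varepsilon t\,(a_i-t),\qquad a=(1,\ 0.5,\ 3,\ 0.99,\ 0.99,\ 1).
$$

So the gap is $g=\varepsilon t(7.48-6t)$, and each product is at least $\varepsilon t/4\ge\mu/5$.

The direction $\Delta v=v^*-v(t)$ has $\Delta\tilde x_i\Delta\tilde z_i=-\varepsilon t^2$ for every $i$. Expanding $(\tilde x_i+\Delta\tilde x_i)(\tilde z_i+\Delta\tilde z_i)=0$ shows that it solves (2) with $\sigma\mu=\varepsilon t^2$, that is, with $\sigma=6t/(7.48-6t)\in(0,1)$. Its longest step is $\hat\alpha=1$. Thus Algorithm 1, started at $v(1/4)$ with these values of $\sigma$ and with $\eta^k=1/2$, generates $v^k=v(2^{-k-2})$. Since the limit is strictly complementary, $\tilde{\mathcal B}^k=\tilde{\mathcal B}$ for large $k$.

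Write $t=2^{-k-2}$. The residual is

$$
r^k=t\,(0;\ \ 0.99,\ 1.99,\ -2;\ \ -1.01,\ -1.005,\ 1/75).
$$

Therefore $\|r^0\|<1$ and $\|r^k\|/\|r^0\|=4t\le g_k/g_0<6t$, which gives (3) with $\beta=1$. Also $g_k<0.075\,t$ and $\tau(v^*)=3+7.48/5.98<5$. Consequently

$$
\rho_k<6t+\sqrt6\cdot5\cdot100\cdot0.075\,t<100\,t .
$$

As $D=\operatorname{diag}(t,2t)$, we get $\|A_{\mathcal B}^+\|\rho_k<t=\delta$.

Problem (8) divides the deficit $3t$ between $x_1$ and $x_2$ in the ratio $d_1^2:d_2^2=1:4$. Its solution therefore has $x_2=1-2t+12t/5>1$. □

## 6. Concluding Remarks.

Under (3) and with an admissible $\tau$, the weighted projection theorem follows from one orthogonality identity and one comparison. The complementarity equations in (2) play no part in the proof. Theorems 4.1 and 4.2 therefore hold, under the same hypotheses, for any method that keeps $\tilde x^k,\tilde z^k$ positive and has $r^{k+1}=(1-\alpha^k)r^k$ with $0<\alpha^k\le1$.

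## REFERENCES

[1] I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8:674–675, 1967.

[2] D. Gay. Stopping tests that compute optimal solutions for interior-point linear programming algorithms. In *Advances in Numerical Partial Differential Equations and Optimization*, pages 17–42. SIAM, Philadelphia, 1991.

[3] A. Goldman and A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[4] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In *Progress in Mathematical Programming*, pages 29–47. Springer, New York, 1989.

[5] K. Mehlhorn and S. Saxena. A still simpler way of introducing the interior-point method for linear programming. arXiv:1510.03339, 2015.

[6] S. Mehrotra and Y. Ye. Finding an interior point in the optimal face of linear programs. *Mathematical Programming*, 62:497–515, 1993.

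[7] F. Potra. A quadratically convergent predictor-corrector method for solving linear programs from infeasible starting points. *Mathematical Programming*, 67:383–406, 1994.

[8] R. Vanderbei. Affine-scaling for linear programs with free variables. *Mathematical Programming*, 43:31–44, 1989.

[9] P. Williams. *Effective Finite Termination Procedures in Interior-Point Methods for Linear Programming*. Ph.D. thesis, Rice University.

[10] P. Williams, A. El-Bakry, and R. Tapia. Optimal face identification methods and bounded variable linear programs. Technical Report CRPC-TR98755-S, Rice University, 1998.

[11] S. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.

[12] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57:325–335, 1992.

[13] Y. Ye. *Interior Point Algorithms: Theory and Analysis*. Wiley, New York, 1997.

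[14] Y. Zhang. On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM Journal on Optimization*, 4:208–227, 1994.
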